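# Unconditional convergence of positive semidefinite splitting iterations with bounded variable shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite and positive semidefinite splitting (PPS) iteration contains the HSS and Peaceman–Rachford methods and, after relaxation, the Douglas–Rachford method. With a fixed Hermitian positive definite shift it converges for every splitting into two positive definite matrices. We study which prescribed sequences of shifts keep this property. Throughout, the matrices are complex of order $n\ge2$, the spectra of the shifts lie in a compact subset of $(0,\infty)$, and the relaxation parameters lie in a compact subset of $(0,1]$. If each step uses one shift matrix, or if all shifts are multiples of one matrix, the property holds if and only if the distances between consecutive shifts tend to zero in the Cesàro mean. For two arbitrary shift matrices per step, the uniform version of this condition characterizes uniform convergence. In particular, every periodic schedule containing two different shifts fails for some splitting, however strong the relaxation. For scalar shifts without relaxation, failure already occurs for symmetric positive definite splittings and for HSS. We also find the exact worst-case spectral radius of the unrelaxed stationary two-shift method when one part of the splitting is given.

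## 1. Introduction

We are concerned with the linear system

$$Au=b,\qquad A=P_1+P_2\in\mathbb C^{n\times n}, \tag{1.1}$$

where $A$ is nonsingular and $P_1,P_2$ are positive semidefinite. A matrix $P$ is called positive semidefinite (PSD) or positive definite (PD) if $P+P^*$ is Hermitian positive semidefinite or Hermitian positive definite (HPD), respectively.

The alternating direction implicit (ADI) methods of Peaceman and Rachford [11] and of Douglas and Rachford [6] solve (1.1) by alternating between shifted systems with $P_1$ and $P_2$. Bai, Golub and Ng [2] applied this scheme to the Hermitian and skew-Hermitian splitting (HSS), and Yang, An and Wu [17] gave a version with two parameters. Masoudi and Salkuyeh [10] unified many such methods in the PPS iteration, which allows any HPD shift matrix. They closed their paper by proposing different HPD shifts in the two half-steps and left the convergence analysis open.

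The attraction of these methods is unconditional convergence: any fixed shift works. The speed of classical ADI, however, comes from changing the shift, and its theory requires commuting matrices. Without commutativity, particular cycles of parameters have long been known to diverge; see [3, 16] for the classical theory. The positive results are sufficient conditions. Pearcy [12] treated long monotone cycles. He, Yang and Wang [7] and Lorenz and Tran-Dinh [9] allowed parameters with summable increments, even for nonlinear monotone problems. In the other direction, Ryu [13, Theorem 2] proved that a stationary method with two scalar step sizes converges for all monotone problems only if the two are equal. Recent sharp analyses optimize constant parameters [4] or vary the relaxation [14]. We know of no earlier necessary and sufficient condition on a sequence of shifts, even a scalar one.

Theorem 2.1 gives such a condition for bounded schedules fixed in advance. For one shift matrix per step, or for shifts proportional to a fixed matrix, unconditional convergence holds exactly when the total variation of the first $N$ shifts is $o(N)$. For arbitrary pairs of shift matrices, uniform convergence holds exactly when this is true uniformly over all windows of $N$ steps. The main work is necessity, since the sequence may be aperiodic and its matrices need not commute.

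We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the Loewner order. We put $\operatorname{Re}P=(P+P^*)/2$.

Section 2 defines the method and states the main theorem, which is proved in Section 3. Section 4 treats the ADI and HSS splittings, and Section 5 discusses the choice of shifts. An explicit example is given in Section 6, followed by conclusions in Section 7.

## 2. The PPS method with variable shifts

A *schedule* is a sequence $(\Sigma_k,\Sigma_k',\beta_k)_{k\ge0}$ of pairs of HPD matrices and relaxation parameters. It defines the iteration

$$\begin{cases}(\Sigma_k+P_1)u^{k+1/2}=(\Sigma_k-P_2)u^k+b,\\ (\Sigma_k'+P_2)\hat u^{k+1}=(\Sigma_k'-P_1)u^{k+1/2}+b,\\ u^{k+1}=(1-\beta_k)u^k+\beta_k\hat u^{k+1}.\end{cases}\tag{2.1}$$

The method of [10] has $\Sigma_k=\Sigma_k'=\Sigma$. For $\Sigma_k=\Sigma_k'=\alpha_kI$, the choices $\beta_k=1$ and $\beta_k=\frac12$ give the Peaceman–Rachford and Douglas–Rachford methods.

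Step $k$ multiplies the error by $\Gamma_k=\Gamma(\Sigma_k,\Sigma_k',\beta_k)$, where

$$\Gamma(\Sigma,\Sigma',\beta)=I-RA,\qquad R=\beta(\Sigma'+P_2)^{-1}(\Sigma+\Sigma')(\Sigma+P_1)^{-1}.\tag{2.2}$$

Set

$$\Phi(k+N,k)=\Gamma_{k+N-1}\cdots\Gamma_k,\qquad d_k=\|\Sigma_k-\Sigma_k'\|+\|\Sigma_k'-\Sigma_{k+1}\|.$$

A schedule is *bounded* if, for some $0<\sigma_-\le\sigma_+$ and $0<\beta_-\le\beta_+\le1$,

$$\Sigma_k,\Sigma_k'\in\mathcal K:=\{\Sigma:\sigma_-I\preceq\Sigma\preceq\sigma_+I\},\qquad \beta_k\in[\beta_-,\beta_+].$$

It is *unconditionally convergent* if $\Phi(N,0)\to0$ for all PD matrices $P_1,P_2\in\mathbb C^{n\times n}$. It is *uniformly unconditionally convergent* if for each such pair there are $C$ and $\theta<1$ with $\|\Phi(k+N,k)\|\le C\theta^N$ for all $k,N\ge0$.

**Theorem 2.1.** *Let $n\ge2$ and let the schedule be bounded.*

*(1) Suppose that $\Sigma_k'=\Sigma_k$ for all $k$, or that all the shifts are scalar multiples of one HPD matrix. Then the schedule is unconditionally convergent if and only if*

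$$\frac1N\sum_{j=0}^{N-1}d_j\to0\qquad(N\to\infty).\tag{2.3}$$

*If (2.3) fails, there are PD matrices $P_1,P_2$ with $\limsup_N\|\Phi(N,0)\|^{1/N}>1$.*

*(2) With no further assumption on the shifts, the schedule is uniformly unconditionally convergent if and only if*

$$\sup_{k\ge0}\frac1N\sum_{j=k}^{k+N-1}d_j\to0\qquad(N\to\infty).\tag{2.4}$$

Neither condition involves the relaxation parameters.

## 3. Convergence of the method

### 3.1. Sufficiency

We use the standard argument for slowly varying systems [5, 15].

**Theorem 3.1.** *Let the schedule be bounded and let $P_1,P_2$ be PSD. Assume that $\rho(\Gamma(\Sigma,\Sigma,\beta))<1$ for all $\Sigma\in\mathcal K$ and $\beta\in[\beta_-,\beta_+]$. Then there are $C$ and $\theta<1$ such that*

$$\|\Phi(k+N,k)\|\le C\theta^N\exp\Big(C\sum_{j=k}^{k+N-1}d_j\Big)\qquad(k,N\ge0).\tag{3.1}$$

*Proof.* By compactness, the spectral radii in the hypothesis are at most some $\theta_0<1$. For fixed $\Sigma$, one unitary matrix triangularizes all the matrices $\Gamma(\Sigma,\Sigma,\beta)$. Their diagonal parts have norm at most $\theta_0$, and their strictly upper triangular parts have norm at most a constant $C_0$ independent of $\Sigma$.

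Expand a product of $K$ such matrices, with arbitrary values of $\beta$. Terms with $n$ or more strictly triangular factors vanish, so the product has norm at most $\sum_{j<n}\binom KjC_0^j\theta_0^{K-j}$. Fix $K$ so that this is at most $\frac12$.

All shifts used in steps $k,\dots,k+K-1$ lie within $D_k=d_k+\dots+d_{k+K-1}$ of $\Sigma_k$. Since $\Gamma$ is bounded and Lipschitz on the parameter set,

$$\|\Phi(k+K,k)\|\le\tfrac12+C_1D_k\le\tfrac12e^{2C_1D_k}.$$

Multiplying over consecutive blocks gives (3.1) with $\theta=2^{-1/K}$. ∎

By [10, Section 3], $\rho(\Gamma(\Sigma,\Sigma,1))\le1$ for all PSD parts, with strict inequality if one part is PD. By (2.2), $1$ is not an eigenvalue when $A$ is nonsingular. Hence Theorem 3.1 applies whenever one part is PD. If $\beta_+<1$, it applies to every splitting (1.1). This proves the sufficiency of (2.3) and (2.4) for all bounded schedules, and for these larger classes of splittings.

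### 3.2. Test splittings

For necessity we use nearly singular systems with one slowly evolving mode. We show that the first-order decay coefficient of this mode must be real, and therefore constant in a certain complex parameter. We then continue this identity analytically to splittings that are not PSD, where it becomes the equality case of a convexity inequality.

Let $\Omega=(\mathcal K\times\mathcal K\times[\beta_-,\beta_+])^{\mathbb Z}$ with the product topology, and let $T$ be the left translation. The space $\Omega$ is compact and metrizable. For $\omega\in\Omega$, the matrices $R(\omega)$ and $\Gamma(\omega)$ are formed from the coordinate of index $0$. Extend the schedule constantly to negative indices to obtain a point $\bar\omega\in\Omega$.

Given windows $[k_j,k_j+N_j)$ with $k_j\ge0$ and $N_j\to\infty$, we may pass to a subsequence so that

$$\frac1{N_j}\sum_{k=k_j}^{k_j+N_j-1}g(T^k\bar\omega)\longrightarrow\int g\,d\nu\qquad\text{for all }g\in C(\Omega).\tag{3.2}$$

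Here $\nu$ is a $T$-invariant probability measure. Its support is invariant under $T$ and $T^{-1}$ and lies in the closure of $\{T^k\bar\omega:k\ge0\}$.

For a unit vector $x$, put $\Pi=I-xx^*$. For $Q\in\mathbb C^{n\times n}$, $\delta>0$ and $\varepsilon\in\mathbb C$, define the *test splitting*

$$A=\varepsilon xx^*+\delta\Pi,\qquad P_1=\tfrac12A-Q,\qquad P_2=\tfrac12A+Q.\tag{3.3}$$

Its two parts are PD if

$$Q=S+\zeta\Pi,\qquad S^*=-S,\qquad|\operatorname{Re}\zeta|<\delta/2,\qquad\operatorname{Re}\varepsilon>0.\tag{3.4}$$

Use an orthonormal basis beginning with $x$, and partition $R$ into blocks $R_{ij}$, with $R_{11}$ a scalar. Let $\mathcal B=\{Q:\|Q\|<\sigma_-/2\}$. Uniformly in $\omega$, $x$ and $Q\in\mathcal B$,

$$R=R^0+O(\delta+|\varepsilon|),\qquad R^0=\beta\big[(\Sigma-Q)^{-1}+(\Sigma'+Q)^{-1}\big].\tag{3.5}$$

For $h\in\mathbb C^{n-1}$ define

$$v(h)=\begin{pmatrix}1\\-\varepsilon h/\delta\end{pmatrix},\qquad F_\omega(h)=\frac{h+\delta(R_{21}-R_{22}h)}{1-\varepsilon(R_{11}-R_{12}h)}.$$

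Since $Av(h)=\varepsilon\binom{1}{-h}$, we have

$$\Gamma(\omega)v(h)=\big(1-\varepsilon(R_{11}-R_{12}h)\big)\,v(F_\omega(h)).\tag{3.6}$$

**Lemma 3.2.** *There are $c,C,\delta_0>0$ such that the following holds for $Q\in\mathcal B$, $0<\delta\le\delta_0$ and $|\varepsilon|<c\delta$. The maps $F_\omega$ are contractions of the ball $\|h\|\le C$, and there is a continuous function $h$ from $\Omega$ to this ball, holomorphic in $(Q,\varepsilon)$, with*

$$h(T\omega)=F_\omega(h(\omega)).\tag{3.7}$$

*If $\mu(\omega)=R_{11}(\omega)-R_{12}(\omega)h(\omega)$ and (3.2) holds, then*

$$\liminf_{j\to\infty}\frac1{N_j}\log\|\Phi(k_j+N_j,k_j)\|\ge\int\log|1-\varepsilon\mu|\,d\nu.\tag{3.8}$$

*Proof.* The matrices $\Sigma-Q$ and $\Sigma'+Q$ have Hermitian parts at least $\frac12\sigma_-I$ and norms at most $2\sigma_+$. Thus $R^0$ is bounded and $\operatorname{Re}R^0$ is uniformly positive definite. By (3.5), there are $c_0,C_0>0$ such that

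$$\|R\|\le C_0,\qquad\|I-\delta R_{22}\|\le1-2c_0\delta$$

for small $\delta$ and $|\varepsilon|\le\delta$.

Take $C=C_0/c_0$. The numerator of $F_\omega$ maps the ball of radius $C$ into the ball of radius $(1-c_0\delta)C$, with Lipschitz constant $1-2c_0\delta$. The reciprocal of the denominator is $1+O(|\varepsilon|)$ and has Lipschitz constant $O(|\varepsilon|)$. For small $c$, therefore, $F_\omega$ maps the ball into itself with Lipschitz constant $1-c_0\delta$. The limit

$$h(\omega)=\lim_{j\to\infty}F_{T^{-1}\omega}\circ\cdots\circ F_{T^{-j}\omega}(0)$$

is uniform in $(\omega,Q,\varepsilon)$ and has the stated properties.

By (3.6), $\Gamma(\omega)v(h(\omega))=(1-\varepsilon\mu(\omega))\,v(h(T\omega))$. Iterate this identity over a window, note that $1\le\|v(h)\|\le1+cC$, and apply (3.2) to the continuous function $\log|1-\varepsilon\mu|$. This gives (3.8). ∎

Call an invariant probability measure $\nu$ *admissible* if the integral in (3.8) is nonpositive for every unit vector $x$ and every test splitting that satisfies (3.4) and the restrictions of Lemma 3.2.

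### 3.3. Necessity

**Theorem 3.3.** *Let $n\ge2$ and let $\nu$ be admissible. Then at every point of $\operatorname{supp}\nu$, both $\Sigma_k$ and $\Sigma_k'$ are independent of $k$.*

*Proof.* Fix a unit vector $x$.

*Step 1: analytic continuation.* Let $h_\delta$ be the function of Lemma 3.2 at $\varepsilon=0$, and let

$$m_\delta(Q)=\int(R_{11}-R_{12}h_\delta)\,d\nu,$$

with $R$ also evaluated at $\varepsilon=0$. This is holomorphic on $\mathcal B$. For fixed $\delta$ and $Q$,

$$\int\log|1-\varepsilon\mu|\,d\nu=-\operatorname{Re}\big(\varepsilon m_\delta(Q)\big)+O(|\varepsilon|^2).$$

Let $Q\in\mathcal B$ be as in (3.4). Letting $\varepsilon\to0$ along rays, admissibility gives $\operatorname{Re}(e\,m_\delta(Q))\ge0$ whenever $\operatorname{Re}e>0$. Hence $m_\delta(Q)$ is real.

For skew-Hermitian $S\in\mathcal B$, the holomorphic function $\zeta\mapsto m_\delta(S+\zeta\Pi)$ is thus real near $0$, so it is constant. The derivative of $m_\delta$ in the direction $\Pi$ therefore vanishes at all skew-Hermitian points of $\mathcal B$. The skew-Hermitian matrices are a real form of $\mathbb C^{n\times n}$, so this derivative vanishes on all of $\mathcal B$. Since $\mathcal B$ is convex,

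$$m_\delta(Q+t\Pi)=m_\delta(Q)\qquad\text{whenever }Q,\ Q+t\Pi\in\mathcal B.\tag{3.9}$$

*Step 2: the limit $\delta\to0$.* This step is the usual weak compactness argument of averaging theory. Let $Q\in\mathcal B$ now be Hermitian, so that $R^0$ is uniformly HPD. Let $\mathcal V$ be the closed subspace of $T$-invariant functions in $L^2(\nu;\mathbb C^{n-1})$, and define

$$m_0(Q)=\min\Big\{\int r^*R^0r\,d\nu:\ r=\tbinom{1}{-h},\ h\in\mathcal V\Big\}.\tag{3.10}$$

At $\varepsilon=0$, equation (3.7) reads

$$h_\delta\circ T-h_\delta=\delta(R_{21}-R_{22}h_\delta).$$

The functions $h_\delta$ are uniformly bounded, and this equation shows that every weak limit point $h_0$ as $\delta\to0$ belongs to $\mathcal V$. Its left side is orthogonal to $\mathcal V$. Dividing by $\delta$ and passing to the limit gives

$$\int\phi^*(R^0_{21}-R^0_{22}h_0)\,d\nu=0\qquad(\phi\in\mathcal V).$$

This is the Euler equation of (3.10), so $h_0$ is its unique minimizer. Taking $\phi=h_0$, we obtain

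$$m_0(Q)=\int(R^0_{11}-R^0_{12}h_0)\,d\nu=\lim_{\delta\to0}m_\delta(Q).$$

By (3.9), $m_0(Q\pm t\Pi)=m_0(Q)$ for small $t>0$.

*Step 3: equality in a convexity inequality.* For HPD matrices $X_\pm$ and vectors $r_\pm$, put $X=\frac12(X_++X_-)$, $r=\frac12(r_++r_-)$ and $y=X^{-1}r$. Expanding gives the identity behind the classical joint convexity of $r^*X^{-1}r$:

$$\frac12\sum_\pm r_\pm^*X_\pm^{-1}r_\pm-r^*X^{-1}r=\frac12\sum_\pm(r_\pm-X_\pm y)^*X_\pm^{-1}(r_\pm-X_\pm y).\tag{3.11}$$

Let $r_\pm$ be the minimizers in (3.10) at $Q\pm t\Pi$. Apply (3.11) to

$$X_\pm=\Sigma-Q\mp t\Pi\qquad\text{and}\qquad X_\pm'=\Sigma'+Q\pm t\Pi,$$

and call the corresponding vectors $y$ and $y'$. Add the two identities, multiply by $\beta$ and integrate. The left side becomes $m_0(Q)-\int r^*R^0r\,d\nu$. This is nonpositive, because $r$ competes in (3.10). Consequently

$$r_\pm=X_\pm y=X_\pm'y'\qquad\nu\text{-almost everywhere}.$$

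Subtraction gives $r_+-r_-=-2t\Pi y=2t\Pi y'$. Thus $\Pi(y+y')=0$, so $R^0r=\beta(y+y')$ is a multiple of $x$. Define

$$M(\omega,Q)=\beta(R^0)^{-1}=(\Sigma-Q)(\Sigma+\Sigma')^{-1}(\Sigma'+Q).$$

We have shown that the nonzero, $T$-invariant vector $r(\omega)$ is a multiple of $M(\omega,Q)x$. Hence $M(\omega,Q)x$ and $M(T\omega,Q)x$ are linearly dependent almost everywhere. This is a closed condition, so it holds for all $\omega\in\operatorname{supp}\nu$.

*Step 4: recovering the shifts.* Fix $\omega\in\operatorname{supp}\nu$. Since $x$ was arbitrary, every nonzero vector is an eigenvector of $M(\omega,Q)^{-1}M(T\omega,Q)$. The two matrices $M(\omega,Q)$ and $M(T\omega,Q)$ are therefore linearly dependent for all Hermitian $Q\in\mathcal B$. This dependence is expressed by polynomial equations in the entries of $Q$, so it holds for all $Q\in\mathbb C^{n\times n}$.

Take $Q=\Sigma_0+tB$ with $B$ arbitrary. As $t\to0$, we have $M(\omega,Q)/t\to-B$. Hence $B$ and $M(T\omega,\Sigma_0)$ are linearly dependent for every $B$. As $n\ge2$, this forces

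$$0=M(T\omega,\Sigma_0)=(\Sigma_1-\Sigma_0)(\Sigma_1+\Sigma_1')^{-1}(\Sigma_1'+\Sigma_0).$$

Thus $\Sigma_1=\Sigma_0$. The choice $Q=-\Sigma_0'+tB$ gives $\Sigma_1'=\Sigma_0'$ in the same way. The invariance of the support completes the proof. ∎

It remains to compare the two shifts within one step.

**Lemma 3.4.** *Let $n=2$, and let $\nu$ be admissible and supported on sequences with $\Sigma_k=\alpha_kI$ and $\Sigma_k'=\alpha_k'I$. Then $\alpha_0=\alpha_0'$ almost everywhere.*

*Proof.* Put $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $s=\sigma_-/4$. For small $t>0$, use (3.3) with

$$x=e_1,\qquad Q=sJ,\qquad\delta=t^2,\qquad\varepsilon=\delta z,\qquad z=it+t^3.$$

This choice satisfies (3.4). By (3.5), $R=pI+qJ+O(t^2)$, where

$$p=\beta_0\Big(\frac{\alpha_0}{\alpha_0^2+s^2}+\frac{\alpha_0'}{\alpha_0'^2+s^2}\Big),\qquad q=\beta_0s\Big(\frac1{\alpha_0^2+s^2}-\frac1{\alpha_0'^2+s^2}\Big).$$

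Let $\omega\in\operatorname{supp}\nu$, and let $h_*$ be the fixed point of $F_\omega$. By (3.6), $v(h_*)$ is an eigenvector of $\Gamma(\omega)$. By Theorem 3.3, the matrices $R(T^k\omega)$ are positive multiples of one another. So $v(h_*)$ is an eigenvector of every $\Gamma(T^k\omega)$, and every $F_{T^k\omega}$ fixes $h_*$. It follows that $h(\omega)=h_*$.

Thus $z\mu(\omega)$ is an eigenvalue of $R\operatorname{diag}(z,1)$. With $D=p^2+q^2$, the characteristic equation gives

$$z\mu^2-p(1+z)\mu+D=O(t^2).$$

Since $\mu$ is bounded and $p$ is bounded away from zero, we get $\mu=D/p+O(t)$. Substituting this back,

$$\mu=\frac Dp+z\frac{Dq^2}{p^3}+O(t^2),\qquad\log|1-\varepsilon\mu|=t^4\frac{Dq^2}{p^3}+O(t^5),$$

uniformly on the support. Admissibility forces $q=0$ almost everywhere. ∎

**Proof of Theorem 2.1.** Sufficiency was shown in Section 3.1.

(1) Suppose that (2.3) fails. Choose windows with $k_j=0$ for which (3.2) holds and $\int d_0\,d\nu>0$.

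If $\Sigma_k'=\Sigma_k$ for all $k$, Theorem 3.3 shows that $\nu$ is not admissible. Then (3.8) provides a PD splitting with exponential growth.

If the shifts are multiples of an HPD matrix $W$, apply the same argument in dimension two, with $W$ replaced by $I$, using both Theorem 3.3 and Lemma 3.4. This gives PD matrices $\hat P_1,\hat P_2$ of order two with exponential growth. Now take $P_i=W^{1/2}(\hat P_i\oplus I_{n-2})W^{1/2}$.

(2) Suppose that the schedule is uniformly unconditionally convergent and that (2.4) fails. Choose windows for which (3.2) holds and $\int d_0\,d\nu>0$. By (3.8), $\nu$ is admissible. By Theorem 3.3, its support contains a point $\omega$ with constant shifts $\Sigma\ne\Sigma'$. This point is a limit of translates of $\bar\omega$. Hence, by continuity,

$$\|\Gamma(T^{N-1}\omega)\cdots\Gamma(\omega)\|\le C\theta^N\tag{3.12}$$

for each PD splitting, with its constants $C$ and $\theta<1$.

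Write $\Sigma=Z^*\operatorname{diag}(\sigma_j)Z$ and $\Sigma'=Z^*\operatorname{diag}(\sigma_j')Z$, with $Z$ nonsingular and $\sigma_1\ne\sigma_1'$. Take

$$P_1=Z^*\operatorname{diag}(\tfrac\varepsilon2-i,1,\dots,1)Z,\qquad P_2=Z^*\operatorname{diag}(\tfrac\varepsilon2+i,1,\dots,1)Z.$$

The matrices $\Gamma(T^k\omega)$ have the common eigenvector $Z^{-1}e_1$, with eigenvalues

$$1-\beta_k\varepsilon w+O(|\varepsilon|^2),\qquad w=(\sigma_1-i)^{-1}+(\sigma_1'+i)^{-1}\notin\mathbb R.$$

Choose $\varepsilon$ small on a ray where $\operatorname{Re}\varepsilon>0$ and $\operatorname{Re}(\varepsilon w)<0$. Both parts are then PD and all these eigenvalues have modulus greater than one, contradicting (3.12). ∎

**Corollary 3.5.** *Let $n\ge2$.*

*(1) A periodic schedule with $\beta_k\in(0,1]$ is unconditionally convergent if and only if all its shift matrices coincide.*

*(2) Let $\beta_k=\beta\in(0,1]$, and let $\Sigma_k=\Sigma_k'$ be drawn independently from a distribution on $\mathcal K$ that is not a point mass. Then there is a fixed PD splitting for which $\|\Phi(N,0)\|$ grows exponentially almost surely.*

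*Proof.* For a periodic schedule, convergence implies uniform convergence, and (2.4) means that every $d_k$ is zero. This proves (1). In (2), the ergodic theorem shows that (3.2) holds almost surely with $k_j=0$, $N_j=j$ and $\nu$ the product measure. This measure is not admissible, by Theorem 3.3. Apply (3.8). ∎

**Remark 3.6.** For scalar shifts the counterexamples have order two. Separating real and imaginary parts turns them into linear strongly monotone operators on $\mathbb R^4$. So the Douglas–Rachford method in the form (2.1) is not unconditionally convergent on $\mathbb R^4$ for any nonconstant periodic sequence of step sizes.

## 4. The ADI and HSS splittings

The test splittings above have two non-Hermitian parts. For scalar shifts without relaxation, the classical splittings already suffice, and the growth rate is explicit. The proof uses Herman's subharmonicity method [8]; see also [1].

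**Theorem 4.1.** *Let $\beta_k=1$, $\Sigma_k=\alpha_{2k}I$ and $\Sigma_k'=\alpha_{2k+1}I$, with $\alpha_j\in[\sigma_-,\sigma_+]$. Put*

$$\Lambda=\limsup_{N\to\infty}\frac1N\sum_{j=0}^{2N-1}\log\frac{\alpha_j+\alpha_{j+1}}{2\sqrt{\alpha_j\alpha_{j+1}}}.$$

*For every $\eta>0$ there is a splitting of order two with*

$$\limsup_{N\to\infty}\frac1N\log\|\Phi(N,0)\|\ge\Lambda-\eta.$$

*It can be chosen with both parts real symmetric positive definite, or with $P_1$ HPD and $P_2$ skew-Hermitian. For such schedules, (2.3) is therefore necessary and sufficient for convergence on all splittings of either class.*

*Proof.* For $z=e^{i\varphi}$ write

$$J_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{pmatrix}=z^{-1}E+zE^*,\qquad E=\frac12\begin{pmatrix}1&i\\i&-1\end{pmatrix}.$$

Then $J_\varphi^2=I$, $E^2=0$, $EJ_0E=E$ and $\|E\|=1$. Let

$$P_1=\frac{p_1+q_1}2I+\frac{p_1-q_1}2J_0,\qquad P_2=\frac{p_2+q_2}2I+\frac{p_2-q_2}2J_\varphi.$$

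Take $(p_1,q_1)=(1/L,L)$ with $L>1$. Take $(p_2,q_2)=(1/L,L)$ for the first class and $(p_2,q_2)=(0,iL)$ for the second.

With $f_j(t)=(\alpha_{j+1}-t)/(\alpha_j+t)$, we have

$$\Phi(N,0)=(\alpha_{2N-1}I+P_2)^{-1}f_{2N-2}(P_1)f_{2N-3}(P_2)\cdots f_0(P_1)(\alpha_0I-P_2).$$

For a function $f$, put $\Delta_lf=\frac12(f(p_l)-f(q_l))$, $l=1,2$. The coefficient of $z^{-1}$ in $f(P_2)$ is $(\Delta_2f)E$, and $Ef(P_1)E=(\Delta_1f)E$. Hence $z^{N+1}\Phi(N,0)$ is a polynomial in $z$. Its value at $0$ is $E$ times the product of the numbers $\Delta_lf$ of all the factors.

For fixed $L$, the two outer factors contribute numbers bounded away from zero. The others contribute

$$|\Delta_lf_j|=\frac{\alpha_j+\alpha_{j+1}}{2\alpha_j}\cdot\frac{\alpha_j|q_l-p_l|}{|\alpha_j+p_l|\,|\alpha_j+q_l|}.$$

Fix $L$ so large that the last fraction is always at least $e^{-\eta/2}$. The logarithm of the norm of a matrix polynomial is subharmonic, and the product of the ratios $\alpha_{j+1}/\alpha_j$ telescopes. Therefore

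$$\frac1{2\pi}\int_0^{2\pi}\log\|\Phi(N,0)\|\,d\varphi\ge\sum_{j=0}^{2N-1}\log\frac{\alpha_j+\alpha_{j+1}}{2\sqrt{\alpha_j\alpha_{j+1}}}-\eta N-O(1).$$

The functions $N^{-1}\log\|\Phi(N,0)\|$ are uniformly bounded above. By the reverse Fatou lemma, their upper limit is at least $\Lambda-\eta$ for some $\varphi$.

Finally, each summand in $\Lambda$ lies between two positive constant multiples of $|\alpha_{j+1}-\alpha_j|^2$. Since the increments are bounded, $\Lambda=0$ is equivalent to (2.3). ∎

## 5. Choosing the shift matrices

By Corollary 3.5, two different constant shifts are never safe for all splittings. They can still be used when one part is known. The next theorem gives the exact guarantee, by the frequency-domain argument familiar from passivity theory.

**Theorem 5.1.** *Let $\Sigma,\Sigma'$ be HPD and let $P_1$ be PSD. Set $X=(\Sigma+\Sigma')^{-1}(\Sigma+P_1)$ and $Y=I-X$. For $v\ne0$, let*

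$$a_2=v^*X^*\Sigma'Xv,\qquad a_1=|v^*X^*(\Sigma-\Sigma')Yv|,\qquad a_0=v^*Y^*\Sigma Yv.$$

*Then*

$$\sup_{P_2\ \mathrm{PSD}}\rho\big(\Gamma(\Sigma,\Sigma',1)\big)=\rho_*:=\max_{\|v\|=1}\frac{a_1+\sqrt{a_1^2+4a_0a_2}}{2a_2}.$$

*The supremum is unchanged if $P_2$ is restricted to skew-Hermitian matrices.*

*Proof.* Note that $a_2>0$, since $X$ is nonsingular. Let $\Gamma u=\lambda u$ with $\lambda\ne0$ and $u\ne0$. Put $\zeta=1/\lambda$ and $q=P_2u$. The intermediate vector $v$ of the two half-steps is nonzero and satisfies

$$\Sigma u-q=(\Sigma+P_1)v,\qquad\Sigma'u+q=\zeta(\Sigma'-P_1)v.$$

These equations are equivalent to

$$u=Xv+\zeta Yv,\qquad q=\zeta\Sigma Yv-\Sigma'Xv.\tag{5.1}$$

Hence

$$\operatorname{Re}(u^*q)=a_0|\zeta|^2+\operatorname{Re}\big(\zeta v^*X^*(\Sigma-\Sigma')Yv\big)-a_2.\tag{5.2}$$

If $P_2$ is PSD, the left side is nonnegative. Thus $a_2|\lambda|^2\le a_1|\lambda|+a_0$, which gives $|\lambda|\le\rho_*$.

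Conversely, suppose that $\rho_*>0$, and let $v$ attain the maximum. Choose $\zeta$ with $|\zeta|=1/\rho_*$ so that the middle term in (5.2) equals $a_1|\zeta|$. Define $u$ and $q$ by (5.1). Then $\operatorname{Re}(u^*q)=0$.

If $u\ne0$, rescale $v$ so that $\|u\|=1$. The matrix $P_2=qu^*-uq^*+(q^*u)uu^*$ is skew-Hermitian and maps $u$ to $q$, so $1/\zeta$ is an eigenvalue of $\Gamma$.

If $u=0$, then $1/\zeta$ is an eigenvalue of $-(\Sigma'-P_1)(\Sigma+P_1)^{-1}$, with eigenvector $(\Sigma+P_1)v$. This matrix is the limit of $\Gamma$ for $P_2=itI$ as $t\to\infty$. ∎

For $\Sigma=\Sigma'$, the number $\rho_*$ is the norm of the Cayley transform of $\Sigma^{-1/2}P_1\Sigma^{-1/2}$, which appears as an upper bound in [10].

**Remark 5.2.** Condition (2.3) still allows the shifts to range over a whole spectral interval. Let $0<\ell<L$ and $\kappa=L/\ell$. Let $\log g$ be the triangular wave of period one between $\log\ell$ and $\log L$, and take

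$$\Sigma_k=\Sigma_k'=g(\sqrt k)\,I,\qquad\beta_k=1.$$

Here $d_k\to0$, so the schedule is unconditionally convergent.

Suppose in addition that $P_1,P_2$ are commuting HPD matrices with spectra in $[\ell,L]$. The sequence $\sqrt k$ is equidistributed modulo one, and the first integrand below is upper semicontinuous. Hence

$$\limsup_{N\to\infty}\frac{\log\|\Phi(N,0)\|}N\le2\max_{\lambda\in[\ell,L]}\int_0^1\log\Big|\frac{g(t)-\lambda}{g(t)+\lambda}\Big|\,dt=\frac2{\log\kappa}\int_0^{\log\kappa}\log\tanh\frac s2\,ds.$$

The right side is asymptotic to $-\pi^2/(2\log\kappa)$ as $\kappa\to\infty$. Slow sweeps thus combine unconditional convergence with the logarithmic asymptotic rate of commutative ADI. By Corollary 3.5, the only periodic schedules that are equally safe use a single shift.

## 6. An example

The following exact calculation illustrates Corollary 3.5. Let $\Sigma_k=\Sigma_k'$ alternate between $\frac12I$ and $2I$, and let $\beta_k=\beta\in(0,1]$. Take

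$$P_1=\begin{pmatrix}\varepsilon/2&1\\-1&p\end{pmatrix},\qquad P_2=\begin{pmatrix}\varepsilon/2&-1\\1&q\end{pmatrix},\qquad p=\tfrac52,\quad q=\tfrac52(1+i).$$

Both parts are PD when $\operatorname{Re}\varepsilon>0$, so each shift alone gives a convergent method. At $\varepsilon=0$, formula (2.2) gives

$$R_k=\frac{4\beta}5\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac\beta{p+q}\begin{pmatrix}pq\,g_k^2&-q\,g_k\\-p\,g_k&1\end{pmatrix},\qquad g_0=\tfrac45,\quad g_1=\tfrac15.$$

One cycle has the matrix $\Gamma_1\Gamma_0=I-\hat RA$, where $\hat R=R_0+R_1-R_1AR_0$. Its eigenvalue near $1$ is $1-\varepsilon m+O(|\varepsilon|^2)$, where $m$ is the Schur complement of $\hat R_{22}$ at $\varepsilon=0$:

$$m=\frac{8\beta}5+\frac\beta{2-\beta}\,\frac{pq}{p+q}(g_0-g_1)^2=\frac{8\beta}5+\frac{9\beta(3+i)}{50(2-\beta)}.$$

For $\varepsilon=t(1+25i)$ with $t>0$,

$$\operatorname{Re}(\varepsilon m)=t\beta\Big(\frac85-\frac{99}{25(2-\beta)}\Big)<0.$$

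Thus, for each $\beta\in(0,1]$, the alternating method has $\rho(\Gamma_1\Gamma_0)>1$ when $t$ is small enough.

## 7. Conclusion

For bounded schedules in dimension $n\ge2$, the unconditional convergence of the PPS iteration is governed by the mean variation of the shifts. Condition (2.3) is necessary and sufficient when each step uses one shift matrix or all shifts are proportional. Condition (2.4) is necessary and sufficient for uniform convergence with arbitrary pairs of shifts. In particular, the two-shift method proposed in [10] is unconditionally convergent only when its shifts agree, and Theorem 5.1 gives its exact worst-case spectral radius for a given $P_1$.

One case is not settled. For aperiodic schedules with two general shift matrices per step, (2.3) is sufficient for plain unconditional convergence, and Theorem 3.3 shows that each of the sequences $(\Sigma_k)$ and $(\Sigma_k')$ must have vanishing mean variation. We have not proved that their difference must also vanish in the mean. Our counterexamples for relaxed methods are non-Hermitian, and the necessity results do not cover shifts chosen adaptively from the matrix or the iterates.
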